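# How Many Eigendecompositions Can Damping Save? Tight Refresh Rates for the Operator Error of Stale Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

Shampoo is affordable because each inverse $p$-th root is reused for many steps. FOAM (Nam and Ahn, 2026) monitors the relative operator error of this reuse and raises the damping $\epsilon$ to postpone the next eigendecomposition. We determine how many eigendecompositions are needed to keep that error below a tolerance $\tau$, and how many of them damping can save.

With refresh period $f$ and averaging parameter $\beta$, the worst long-run mean-square Frobenius error, up to scale, is exactly $(1-1/f)(1-\beta^{2f/p})$. The worst case is taken over all dimensions, dampings and bounded gradient sequences. For small $\tau$, we then find the optimal refresh rate in every Schatten norm, up to constants. The lower bound allows a method to know the future and to adapt its damping and eigenvalues freely. In the Frobenius norm, for an $m\times m$ factor and gradients of norm at most $\sigma$, damping saves only a constant factor until $\epsilon$ reaches $\sigma^2\max\{\tau^2,1/m\}$. Finally, we give a refresh test that uses a Cholesky factorization, never underestimates the Frobenius error, and attains the optimal rate.

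## 1 Introduction

Shampoo (Gupta et al., 2018) preconditions a matrix gradient with inverse roots of two second-moment statistics. These roots are usually obtained by eigendecomposition (EVD), so implementations recompute them only occasionally (Anil et al., 2020).

Nam and Ahn (2026) bound the gap between a stale inverse root and a fresh one by a multiple of $(1-\beta^f)\sigma^2/\epsilon^{1+1/p}$. The bound suggests that damping and refreshes can be exchanged. Their method, FOAM, makes this exchange online, with the aim of keeping the relative operator error below $\tau$.

This leaves the rate of exchange unknown. The bound diverges as $\epsilon\to0$, although stale Shampoo is run with $\epsilon=10^{-9}$. We therefore ask:

> How many refreshes does it take to keep the relative operator error below $\tau$, and how does that number depend on the damping?

Our answer starts from an asymmetry. One gradient can shrink the inverse root by an arbitrary amount, but the inverse root can grow back only as fast as the moving average forgets. A large error is possible at any step, but large errors cannot be frequent.

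**Contributions.**

- We find the exact worst-case average error of periodic refreshing (Theorem 5.2). It stays bounded as $\epsilon\to0$ and $m\to\infty$.
- We prove matching upper and lower bounds on the refresh rate, jointly in the tolerance, dimension, damping and averaging parameter, for every Schatten norm (Theorem 5.3).
- We give a computable upper bound on the Frobenius error that holds for drifts of any size, and show that triggering on it is rate-optimal (Theorems 6.1 and 6.2). FOAM's first-order proxy has neither property (Proposition 7.1).

## 2 Related Work

**Stale preconditioners.** The closest result is Lemma 5.2 of Nam and Ahn (2026). With $\kappa=\sigma^2/\epsilon$, it bounds the relative error by $(2/p)\kappa(1+\kappa)^{1/p}(1-\beta^f)$. Feinberg et al. (2023, Appendix G) analyze the regret of AdaGrad with skipped preconditioner updates. Sarkar et al. (2026) prove tracking bounds for Shampoo whose preconditioner term grows as $\epsilon^{-2}$. We know of no earlier refresh bound for the inverse root that is free of both dimension and damping, and of no lower bound.

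**Reusing an eigenbasis.** SOAP (Vyas et al., 2025) updates a diagonal scaling inside a stale basis. Eschenhagen et al. (2025) refresh the basis when a diagonalization residual becomes large. Wang et al. (2026) study the placement of refreshes in language model training.

**Counting arguments and matrix inequalities.** Charging updates to a monotone potential is a standard idea. Examples are determinant doubling (Abbasi-Yadkori et al., 2011) and flip numbers in streaming (Ben-Eliezer et al., 2020). The determinant argument gives a rate linear in $m$. We show that this is necessary in the spectral norm when the damping is small, and avoidable in every other Schatten norm.

For $p=2$, Theorem 6.1(a) follows from known comparisons between the quantum Hellinger distance, relative entropy and the Kubo–Mori metric. Our proof for general $p$ adapts the interpolation argument of Gao and Rouzé (2022).

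## 3 Preliminary

**Notation.** We write $\|\cdot\|_r$ for the Schatten $r$-norm, $1\le r\le\infty$. Thus $\|\cdot\|_1$ is the nuclear norm, $\|\cdot\|_2=\|\cdot\|_F$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the spectral norm. The Loewner order is $\preceq$, and $[A,B]=AB-BA$.

**Shampoo.** Fix $\beta\in(0,1)$, $p\ge1$ and $\epsilon>0$, and put $q=1/p$. Given gradients $G_t\in\mathbb R^{m\times n}$, the left statistic and its fresh inverse root are
$$L_t=\beta L_{t-1}+(1-\beta)G_tG_t^\top,\qquad L_0=0,\qquad P_t=(L_t+\epsilon I)^{-q}.$$
The right factor is built in the same way from $G_t^\top G_t$. The full preconditioner is the Kronecker product of the two inverse roots. We state results for the left factor unless noted otherwise.

**Assumption 3.1.** $\|G_t\|_\infty\le\sigma$ for all $t$.

The gradients are otherwise arbitrary. In the sub-Gaussian model of Nam and Ahn, this assumption holds up to time $T$ with high probability, with their $R_{\rm SG}$ in place of $\sigma$. We abbreviate
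$$\lambda=\log(1/\beta),\qquad \kappa=\sigma^2/\epsilon,\qquad \mu=\min\{1,\kappa\},\qquad \Lambda=\lambda T+\log(1+\kappa).$$
For $\beta$ near one, $\lambda\approx1-\beta$.

**Stale update.** A refresh at time $s$ computes $P_s$, which is then used until the next refresh. The first refresh is at time $1$. With period $f$, the refresh times are $1,f+1,2f+1,\dots$, and $s(t)$ denotes the latest one not exceeding $t$.

## 4 Theoretical Objectives: Average Error and Refresh Rate

### 4.1 Objective 1: Average Operator Error

The relative operator error of using $P_s$ at time $t$ is
$$e_r(s,t)=\frac{\|P_t-P_s\|_r}{\|P_s\|_r}.$$
FOAM is designed to control $e_2$. Learning-rate grafting (Agarwal et al., 2020) discards the scale of the preconditioner, so we also use the Frobenius angle $\theta(s,t)$ between $P_s$ and $P_t$. It measures the same error up to scale:
$$\sin\theta(s,t)=\min_{c>0}\frac{\|P_t-cP_s\|_F}{\|cP_s\|_F}.$$
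Our first objective is the average
$$\mathcal E_T(f)=\frac1T\sum_{t=1}^T\sin^2\theta(s(t),t).$$

### 4.2 Objective 2: Refresh Rate

For lower bounds we charge only for changes of basis. A *schedule with $K$ refreshes* partitions $\{1,\dots,T\}$ into $K$ intervals and assigns an orthonormal basis to each. At every step it chooses a damping $\epsilon_t\in(0,\epsilon]$ and a matrix $\hat P_t$ that is diagonal in the current basis. It is *$\tau$-accurate* if
$$\|(L_t+\epsilon_tI)^{-q}-\hat P_t\|_r\le\tau\|\hat P_t\|_r\qquad\text{for all }t\le T.$$
All choices may depend on the whole gradient sequence. The class contains stale reuse, eigenvalue correction of a factor, and FOAM's re-damping with cap $\epsilon_{\max}=\epsilon$.

Let $K_T^\star$ be the least number of refreshes of a $\tau$-accurate schedule. Our second objective is
$$\rho^\star=\sup_{(G_t)}\ \limsup_{T\to\infty}\frac{K_T^\star}{T},$$
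where the supremum is over sequences satisfying Assumption 3.1.

## 5 Staleness Error and the Limits of Damping

Both objectives are governed by the following quantity, which we call the clock:
$$\varphi^{(r)}_t=q\lambda t-\log\|P_t\|_r.$$

**Lemma 5.1 (Clock).** For $s\le t$ we have $\beta^{q(t-s)}P_t\preceq P_s$. Each $\varphi^{(r)}$ is nondecreasing, and $\varphi^{(r)}_T-\varphi^{(r)}_1\le q\Lambda$. Moreover, with $\delta=\varphi^{(2)}_t-\varphi^{(2)}_s$,
$$\sin^2\theta(s,t)\le1-e^{-2\delta},\qquad e_2(s,t)^2\le1-e^{-2\delta}+(\beta^{-q(t-s)}-1)^2.$$

The proof is in Appendix C. The clock can jump, but its long-run speed is $q\lambda$ on every bounded sequence.

### 5.1 Average Operator Error

**Theorem 5.2 (Exact Price of Staleness).** Let Assumption 3.1 hold.

**(a)** If $f$ divides $T$, then
$$\mathcal E_T(f)\le\Big(1-\frac1f\Big)\Big(1-\beta^{2f/p}(1+\kappa)^{-2f/(pT)}\Big).\tag{1}$$
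The average of $e_2(s(t),t)^2$ obeys the same bound plus $(\beta^{-f/p}-1)^2$. Taking the supremum over all dimensions, dampings and bounded gradient sequences,
$$\sup\ \limsup_{T\to\infty}\mathcal E_T(f)=\Big(1-\frac1f\Big)\big(1-\beta^{2f/p}\big).\tag{2}$$
For the full Kronecker preconditioner, (1) and (2) hold with $p$ replaced by $p/2$.

**(b)** Let $0<\tau<1$ and $\ell_\tau=-\log(1-\tau^2)$. Refreshing whenever $\sin\theta>\tau$ uses at most $1+2\Lambda/(p\ell_\tau)$ refreshes. If $2\lambda/(p\ell_\tau)\le1$, no choice of refresh times for the stale update maintains $\sin\theta\le\tau$ at a smaller long-run rate uniformly over dimensions, dampings and bounded sequences.

See Appendix C for the proof.

**Damping enters only through a transient.** The factor containing $\kappa$ in (1) tends to one. Take $\beta=0.995$ and $f=20$, as in the ViT runs of Nam and Ahn, and let $p=4$. The long-run root-mean-square error of a factor is then at most $0.22$, with or without rescaling. For the same values, the earlier bound quoted in Section 2 exceeds $1$ once $\kappa\ge12$.

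**The residual criterion.** The same argument applies to the rule of Eschenhagen et al. (2025) with exact EVDs. That rule refreshes when the off-diagonal part of $L_t$ in the stale basis has Frobenius norm above $\tau\|L_t\|_F$. If $L_1\ne0$, it uses at most
$$1+\frac{2}{\ell_\tau}\Big(\lambda T+\log\frac{\|L_T\|_F}{\|L_1\|_F}\Big)\tag{3}$$
refreshes, in any dimension.

### 5.2 Optimal Refresh Rate

For $0<\tau<1$, define the effective dimension
$$d=\min\{m,\ 1+\kappa,\ \tau^{-r}\},$$
omitting the last entry when $r=\infty$.

**Theorem 5.3 (Refresh Rate).** Let $1\le r\le\infty$.

**(a)** Under Assumption 3.1, refreshing whenever $e_r>\tau$ uses at most
$$1+C_r\,\frac{\mu\,d^{\,1-1/r}}{\tau}\,\Lambda$$
refreshes. Here $C_r=4+\max\{6,r2^r\}$ for finite $r$, and $C_\infty=10$.

**(b)** Suppose $n\ge m\ge2$, $\beta\ge1/2$ and $\tau<\mu/(2\cdot10^6p)$. Then
$$\rho^\star=\Theta\Big(\min\Big\{1,\ \frac{\lambda\,\mu\,d^{\,1-1/r}}{\tau}\Big\}\Big),$$
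with constants depending only on $p$ and $r$.

The upper bound is proved in Appendix D and the lower bound in Appendix E. For $\epsilon\le\sigma^2$, the rates are as follows, each capped at one refresh per step.

| Norm | Refreshes per step |
|---|---|
| Nuclear | $\lambda/\tau$ |
| Frobenius | $(\lambda/\tau)\min\{1/\tau,\ \sqrt m,\ \sigma/\sqrt\epsilon\}$ |
| Spectral | $(\lambda/\tau)\min\{m,\ \sigma^2/\epsilon\}$ |

**Three regimes of damping.** In the Frobenius norm, the order of the rate does not depend on $\epsilon$ while $\epsilon\le\sigma^2\max\{\tau^2,1/m\}$. It then falls as $\epsilon^{-1/2}$ until $\epsilon=\sigma^2$, and as $\epsilon^{-1}$ afterwards. By the time damping starts to help in the worst case, it has already forced the condition number of $P_t$ to be at most $(1+\tau^{-2})^{1/p}$.

**Adaptivity inside a stale basis.** The upper bound uses a fixed damping and stale eigenvalues. The lower bound permits adaptive damping, arbitrary eigenvalues and foresight. Together, these improve the worst-case rate by at most a constant factor.

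## 6 Proposed Method: Certified Refresh

The rule in Theorem 5.3(a) needs $P_t$ in order to decide whether to compute $P_t$. We now remove this circularity for the Frobenius norm.

### 6.1 Update Rule

For $x,y>0$, let
$$\omega(x,y)=\int_0^1\big((1-u)x+uy\big)^{2q-2}\,du.$$
This equals $(\log x-\log y)/(x-y)$ for $p=2$, and $2/(\sqrt{xy}\,(\sqrt x+\sqrt y))$ for $p=4$. For $X\succ0$ with eigenvalues $x_i$, and a symmetric $E$ written in an eigenbasis of $X$, define the norm
$$N_X(E)=\Big(\sum_{i,j}\omega(x_i,x_j)E_{ij}^2\Big)^{1/2}.$$

> **Algorithm 1 (Certified refresh at step $t>1$).**
>
> *State:* the EVD of $X=(L_s+\epsilon I)^{-1}$ from the last refresh $s$, and $P_s=X^q$.
>
> 1. Compute $Y=(L_t+\epsilon I)^{-1}$ by a Cholesky factorization, and express it in the stored basis.
> 2. Compute $c_t=N_X(Y-X)/\|P_s\|_F$.
> 3. If $c_t\le\tau$, use $P_s$. Otherwise refresh and use $P_t$.

Like FOAM's proxy, $c_t$ is a weighted Frobenius norm in the stale basis. It measures the drift of the inverse, so a very large gradient has only a bounded effect on it.

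### 6.2 Guarantees of the Certificate

**Theorem 6.1 (Certificate).** Let $X,Y\succ0$ and $q=1/p\in(0,1]$.

**(a)** $\|Y^q-X^q\|_F\le N_X(Y-X)$. The ratio of the two sides tends to one as $Y\to0$.

**(b)** If $Y\preceq(1+\gamma)X$ with $\gamma\ge0$, then
$$N_X(Y-X)\le p^{3/2}\|Y^q-X^q\|_F+(1+\sqrt p)\,\gamma\,\|X^q\|_F.$$

The constants do not depend on the dimension or on any condition number. In Algorithm 1, the hypothesis of (b) always holds with $\gamma=\beta^{-(t-s)}-1$.

**Theorem 6.2 (Accuracy and Optimality).** Let Assumption 3.1 hold, and let $0<\tau<1$ and $r=2$. Algorithm 1 has relative error at most $\tau$ at every step. Its number of refreshes satisfies
$$K\le1+56p^3\,\frac{\mu\sqrt d}{\tau}\,\Lambda.$$
On each individual sequence it also satisfies
$$K\le1+S+\frac{8\sqrt p\,\lambda T}{\tau}.$$
Here $S$ is the least number of changes in any sequence $(\hat P_t)$ with $\|P_t-\hat P_t\|_F\le\tau\|\hat P_t\|_F/(6p^{3/2})$ for all $t\le T$.

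Both theorems are proved in Appendix F. The first bound matches Theorem 5.3(b). The second shows that the algorithm also benefits from sequences that are easier than the worst case.

## 7 Analysis of the First-Order Proxy

Every $f$ steps, FOAM sets $\hat A=L_s+\epsilon_{t-1}I$ and computes
$$h_t=\frac1p\,\frac{\|\hat A^{-q}\|_\infty}{\|\hat A^{-q}\|_F}\,\big\|\hat A^{-1/2}(L_t-L_s)\hat A^{-1/2}\big\|_F.$$
It proposes the damping $\max\{\epsilon_0,\epsilon_{t-1}h_t/\tau\}$. If the proposal exceeds $\epsilon_{\max}$, it refreshes and resets the damping to $\epsilon_0$. Otherwise it adopts the proposal.

Nam and Ahn derive $h_t$ as a bound on the first-order term of the error. Beyond first order it can fail in both directions.

**Proposition 7.1.** Fix $\beta,p,f,\tau,\epsilon_0,\epsilon_{\max}$. For all sufficiently large $m$:

**(a)** On some bounded sequence, FOAM refreshes at every check.

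**(b)** For any $M>0$, on some bounded sequence FOAM keeps damping $\epsilon_0$ and never refreshes after time $1$, while its relative error $e_2$ eventually exceeds $M$.

See Appendix G for the proof. With $f=1$, FOAM's rate in (a) is one. On the same sequence, Algorithm 1 with damping $\epsilon_0$ has long-run rate at most $56p^3\lambda/\tau^2$, which tends to zero as $\beta\to1$.

## 8 Conclusion

When the damping is small and the dimension is large, keeping the relative Frobenius error of stale Shampoo below $\tau$ takes on the order of $(1-\beta)/\tau^2$ refreshes per step in the worst case. Damping lowers this rate only after it has substantially flattened the preconditioner. A test based on the drift of the inverse attains the optimal rate and certifies the error at every step.

---

# Appendix

## A Limitations and Future Work

- **Scope.** The results concern operator error, and we do not derive regret or training-loss bounds from them. A small Frobenius error can coexist with a large error in one direction. The lower bounds are worst-case, so damping may help more on a particular run.
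- **Constants.** The constants in Theorem 5.3(b) are large and unoptimized. Its construction assumes $n\ge m$, and we do not determine the rate for gradients of prescribed low rank.
- **Cost.** Algorithm 1 is analyzed in exact arithmetic. Its test takes $O(m^3)$ operations, as FOAM's does. If the test is run only at some steps, the refresh bounds still hold and accuracy is certified at those steps. We report no experiments and make no claim about wall-clock time.

## B Technical Lemmas

We use the following standard facts. See Bhatia (1997) for (F1) and (F2), and McCarthy (1967) for (F3). Fact (F4) follows by expanding both matrices.

- **(F1)** For $0<q\le1$, the map $A\mapsto A^q$ is operator monotone and operator concave, and $A\mapsto A^{-q}$ reverses order. Schatten norms are monotone on positive semidefinite matrices and do not increase on taking the diagonal part.
- **(F2)** In an eigenbasis of $X$, the derivative of $\psi(X)$ in direction $E$ has entries $\frac{\psi(x_i)-\psi(x_j)}{x_i-x_j}E_{ij}$. The quotient is read as $\psi'(x_i)$ when $x_i=x_j$.
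- **(F3)** $\operatorname{Tr}(A+B)^r\ge\operatorname{Tr}A^r+\operatorname{Tr}B^r$ for $A,B\succeq0$ and $1\le r<\infty$.
- **(F4)** If $X$ and $Y$ have orthonormal eigenpairs $(x_i,u_i)$ and $(y_j,v_j)$, then $\operatorname{Tr}[\psi_1(X)\psi_2(Y)]=\sum_{i,j}w_{ij}\psi_1(x_i)\psi_2(y_j)$, where $w_{ij}=(u_i^\top v_j)^2$.

**Lemma B.1.** If $A,B\succeq aI\succ0$ and $\alpha>0$, then $\|A^{-\alpha}-B^{-\alpha}\|_r\le\alpha a^{-\alpha-1}\|A-B\|_r$.

*Proof.* Duhamel's formula
$$e^{-zA}-e^{-zB}=\int_0^ze^{-uA}(B-A)e^{-(z-u)B}\,du$$
gives $\|e^{-zA}-e^{-zB}\|_r\le ze^{-za}\|A-B\|_r$. Insert this into $A^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty z^{\alpha-1}e^{-zA}dz$. ∎

**Lemma B.2.** If $0\preceq D\preceq bP$ with $0<b\le1$, and $1\le r<\infty$, then
$$\operatorname{Tr}D^r\le b^{r-1}\big(\operatorname{Tr}P^r-\operatorname{Tr}(P-D)^r\big).$$

*Proof.* Write $P-D=(1-b)P+b(P-D/b)$. Convexity of $\|\cdot\|_r^r$ and (F3) give
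$$\operatorname{Tr}(P-D)^r\le(1-b)\operatorname{Tr}P^r+b\big(\operatorname{Tr}P^r-b^{-r}\operatorname{Tr}D^r\big).$$
Rearranging proves the claim. ∎

## C Proof of the Exact Price of Staleness

### C.1 Proof of Lemma 5.1

Put $A_t=L_t+\epsilon I$ and $k=t-s$. Unrolling the recursion gives
$$\beta^{-k}A_t=A_s+(\beta^{-k}-1)(M+\epsilon I)\quad\text{for some }0\preceq M\preceq\sigma^2I.\tag{4}$$
By (F1),
$$Z:=\beta^{qk}P_t=(\beta^{-k}A_t)^{-q}\preceq P_s.$$
Hence
$$\exp\big(-(\varphi_t^{(r)}-\varphi_s^{(r)})\big)=\|Z\|_r/\|P_s\|_r\le1.\tag{5}$$
Every $P_t$ has spectrum in $[(\epsilon+\sigma^2)^{-q},\epsilon^{-q}]$. Therefore $\varphi^{(r)}_T-\varphi^{(r)}_1\le q\lambda T+q\log(1+\kappa)=q\Lambda$.

Both $Z$ and $P_s-Z$ are positive semidefinite, so $\operatorname{Tr}(P_sZ)\ge\|Z\|_F^2$. It follows that
$$\cos\theta(s,t)\ge\|Z\|_F/\|P_s\|_F=e^{-\delta}.$$
With $c=\beta^{-qk}$, the same inequality gives
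$$\|P_t-P_s\|_F^2=\|cZ-P_s\|_F^2\le\|P_s\|_F^2-\|Z\|_F^2+(c-1)^2\|Z\|_F^2.$$
Divide by $\|P_s\|_F^2$ and use (5). ∎

### C.2 Proof of Theorem 5.2

**Step 1 (Upper bounds).** Split the horizon into $T/f$ windows, each starting at a refresh. Let $\delta_i$ be the increase of $\varphi^{(2)}$ from the first to the last step of window $i$. Then $\sum_i\delta_i\le q\Lambda$.

The squared error is zero at the first step of window $i$ and at most $1-e^{-2\delta_i}$ at the other $f-1$ steps. Jensen's inequality gives
$$\mathcal E_T(f)\le(1-1/f)\big(1-e^{-2q\Lambda f/T}\big),$$
which is (1). The bound for $e_2^2$ follows in the same way from Lemma 5.1.

Kronecker products preserve the order of positive semidefinite matrices. So the order and spectral bounds in Section C.1 hold for the full preconditioner with $2q$ in place of $q$, and so does (1).

In part (b), the clock advances by more than $\ell_\tau/2$ between consecutive refreshes. This gives the stated count.

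**Step 2 (An extremal sequence).** Fix a real $\nu\ge1$, and let $\xi=\beta^{q\nu}$ and $n=m$. Let $\Pi_j$ be the projector onto coordinate $j\bmod m$. At the times $t_j=2+\lfloor j\nu\rfloor$, $j\ge0$, set
$$G_{t_j}=\Big(\frac{\beta^{\,t_j-j\nu}}{1-\beta}\Big)^{1/2}\Pi_j.$$
Set $G_t=0$ at all other times. This sequence is bounded.

Call $[t_J,t_{J+1})$ phase $J$. During this phase,
$$L_t=\beta^{\,t-J\nu}\sum_{a=0}^J\beta^{a\nu}\Pi_{J-a},\qquad \beta^{\nu+2}\le\beta^{\,t-J\nu}\le1.$$
For $0\le a<m$, the entry of the sum at coordinate $J-a$ tends to $\beta^{a\nu}/(1-\beta^{m\nu})$ as $J\to\infty$.

Let $U_J$ be the matrix $\sum_{a=0}^{m-1}\xi^{-a}\Pi_{J-a}$, normalized in the Frobenius norm. For fixed $m$ and sufficiently small $\epsilon$, the matrix $P_t/\|P_t\|_F$ is therefore as close as we wish to $U_J$ throughout every sufficiently late phase $J$. Also,
$$\operatorname{Tr}(U_JU_{J+1})=\frac{\xi\sum_{a=1}^{m-1}\xi^{-2a}+\xi^{-(m-1)}}{\sum_{a=0}^{m-1}\xi^{-2a}}\longrightarrow\xi\qquad(m\to\infty).$$
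Choose $m$ large and then $\epsilon$ small. Then $\sin^2\theta(s,t)$ is arbitrarily close to $1-\xi^2$ whenever $s$ and $t$ lie in consecutive late phases.

**Step 3 (Sharpness in (a)).** Take $\nu=f$. Each refresh after the first occurs at the last step of a phase, and the next $f-1$ steps lie in the following phase. The long-run average error is thus arbitrarily close to $(1-1/f)(1-\beta^{2qf})$. Together with (1), this proves (2).

The gradients are diagonal, so the left and right factors coincide. The cosine for the full preconditioner is then the square of the cosine for one factor, which proves the Kronecker version.

**Step 4 (Sharpness in (b)).** Take any $\nu>p\ell_\tau/(2\lambda)\ge1$, so that $1-\xi^2>\tau^2$. Choose $m$ large and then $\epsilon$ small. A refresh in one late phase then forces a refresh at the start of the next.

It remains to rule out a rule that stops refreshing. We have $\operatorname{Tr}U_J\le1/(1-\xi)$. The average of $m$ consecutive $U_J$ is a multiple of $I$, so its Frobenius norm is at most $1/((1-\xi)\sqrt m)$. For $m$ large and $\epsilon$ small, no fixed matrix can therefore have cosine at least $\sqrt{1-\tau^2}$ with $P_t$ throughout $m$ consecutive late phases.

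Hence there are arbitrarily late refreshes, and eventually one in every phase. The rate is at least $1/\nu$. Let $\nu$ decrease to $p\ell_\tau/(2\lambda)$. ∎

### C.3 Proof of (3)

Every multiple of $L_s$ is diagonal in the stale basis. So the relative residual is at most the sine of the angle between $L_s$ and $L_t$. Since $\beta^{t-s}L_s\preceq L_t$, the cosine of this angle is at least $\beta^{t-s}\|L_s\|_F/\|L_t\|_F$. The nondecreasing clock $\lambda t+\log\|L_t\|_F$ therefore advances by more than $\ell_\tau/2$ between consecutive refreshes. ∎

## D Proof of the Upper Bound (Theorem 5.3(a))

Let $J_r(\tau)$ be the largest number of disjoint intervals $(s,t]\subseteq(1,T]$ with $e_r(s,t)>\tau$. It suffices to prove
$$J_r(\tau)\le C_r\,\mu\,d^{\,1-1/r}\Lambda/\tau.\tag{6}$$
Fix such a family. For each interval write $k=t-s$, and write $\Delta\varphi^{(r)}$ for the increment of the clock. Over the family, $\sum\lambda k\le\Lambda$ and $\sum\Delta\varphi^{(r)}\le\Lambda$.

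**Step 1 (Large damping).** Suppose $\kappa\le1$. By (4), $L_t-L_s=(1-\beta^k)(M-L_s)$, which has spectral norm at most $\lambda k\sigma^2$. Also $\|P_s\|_r\ge m^{1/r}(2\epsilon)^{-q}$. Lemma B.1 now gives $e_r(s,t)\le2\kappa\lambda k$. Thus $J_r(\tau)\le2\kappa\Lambda/\tau$, which implies (6).

From now on let $\kappa>1$, so that $\mu=1$.

**Step 2 (Removing long intervals).** At most $4\Lambda/\tau$ intervals have $\lambda k>\tau/4$. Let $J'$ be the number of remaining intervals. On each of them,
$$\beta^{-k}-1\le2\lambda k\le\tau/2.$$
With $Z=\beta^{qk}P_t\preceq P_s$, this gives $\|P_t-Z\|_r\le(\tau/2)\|P_s\|_r$. Hence $D=P_s-Z\succeq0$ satisfies
$$\zeta:=\|D\|_r/\|P_s\|_r>\tau/2.$$
We bound $J'$ in three ways.

**Step 3 (Dimension).** We have $\|D\|_r\le\operatorname{Tr}D$ and $\operatorname{Tr}P_s\le m^{1-1/r}\|P_s\|_r$. By (5),
$$\zeta\le m^{1-1/r}\Big(1-\frac{\operatorname{Tr}Z}{\operatorname{Tr}P_s}\Big)\le m^{1-1/r}\Delta\varphi^{(1)}.$$
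Summing gives $J'\le2m^{1-1/r}\Lambda/\tau$.

**Step 4 (Tolerance).** For $r<\infty$, Lemma B.2 with $b=1$ gives
$$\zeta^r\le1-e^{-r\Delta\varphi^{(r)}}\le r\Delta\varphi^{(r)}.$$
Therefore $J'\le r2^r\Lambda/\tau^r=r2^r(\tau^{-r})^{1-1/r}\Lambda/\tau$.

**Step 5 (Damping).** Put $b=2\lambda k(1+\kappa)$. Since $M+\epsilon I\preceq(1+\kappa)A_s$, equation (4) gives $\beta^{-k}A_t\preceq(1+b)A_s$. Thus
$$Z\succeq(1+b)^{-q}P_s\succeq(1-b)P_s,$$
and so $D\preceq\min\{1,b\}P_s$.

For $r<\infty$, Lemma B.2 yields $\zeta\le b^{1-1/r}(r\Delta\varphi^{(r)})^{1/r}$. By Hölder's inequality,
$$J'\tau/2\le\big(2(1+\kappa)\Lambda\big)^{1-1/r}(r\Lambda)^{1/r}\le3(1+\kappa)^{1-1/r}\Lambda.$$
For $r=\infty$, the same conclusion follows by summing $\zeta\le b$.

Take the best of Steps 3–5 and add the $4\Lambda/\tau$ long intervals. Since $d\ge1$, this proves (6). ∎

## E Proof of the Lower Bound (Theorem 5.3(b))

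The upper bound on $\rho^\star$ follows from part (a) and $K_T^\star\le T$. For the lower bound, we show that two statistics served by one basis must nearly commute. We construct a sequence whose statistics quickly fail to do so.

Rescale so that $\epsilon=1$ and $\sigma^2=\kappa$. Put $B=10^6p$ and
$$g_0=\min\Big\{\frac m2,\ \frac1\lambda,\ \max\{1,\kappa\},\ \Big(\frac{\mu}{2B\tau}\Big)^r\Big\},\qquad g=\lfloor g_0\rfloor,\qquad \ell=\Big\lceil\frac1{\lambda g}\Big\rceil.$$
Omit the last entry of the minimum when $r=\infty$. The hypotheses imply $g_0\ge1$. Hence
$$g\ge g_0/2,\qquad1\le\lambda g\ell\le2,\qquad \mu g\le\kappa,\qquad B\tau g^{1/r}\le\mu/2.\tag{7}$$

**Step 1 (Construction).** Form $g$ groups, each consisting of $\lfloor m/(2g)\rfloor$ coordinate planes, with all planes mutually orthogonal. In every plane fix two unit vectors at angle $\pi/4$.

Divide time into slots of $\ell$ steps and activate the groups cyclically, one per slot. In each plane of the active group, select one of its two vectors, alternating between them on successive activations. Let $\Pi_t$ be the projector onto the span of the selected vectors.

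With $a=\mu g/2$, choose $G_t$ so that
$$G_tG_t^\top=\tfrac\mu2I+a\Pi_t.$$
This is possible because $n\ge m$. By (7), $\|G_t\|_\infty^2\le\kappa$.

A plane is active for at most $\ell$ of any $g\ell$ consecutive steps. Its active steps therefore have total weight at most $\lambda\ell\sum_{j\ge0}e^{-j}\le4/g$ in the moving average. Also $1-\beta^t\ge1/2$ for $t\ge g\ell$. Consequently,
$$\tfrac\mu4I\preceq L_t\preceq3\mu I\qquad(t\ge g\ell).\tag{8}$$

**Step 2 (A shared basis forces a small commutator).** Fix a $\tau$-accurate schedule and a time $t\ge g\ell$. Let $P=(L_t+\epsilon_tI)^{-q}$, and let $P^\circ$ be its diagonal part in the current basis. By (F1) and $\tau\le1/2$,
$$\|P-P^\circ\|_r\le2\|P-\hat P_t\|_r\le4\tau\|P\|_r\le4\tau m^{1/r}(\mu/4+\epsilon_t)^{-q}.$$

Both $P$ and $P^\circ$ have spectrum in $[(3\mu+\epsilon_t)^{-q},(\mu/4+\epsilon_t)^{-q}]$. Define
$$D_t=(P^\circ)^{-p}-\epsilon_tI,\qquad O_t=L_t-D_t=P^{-p}-(P^\circ)^{-p}.$$
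Then $D_t$ is diagonal in the current basis, and $0\preceq D_t\preceq3\mu I$. By Lemma B.1,
$$\|O_t\|_r\le p(3\mu+\epsilon_t)\Big(\frac{3\mu+\epsilon_t}{\mu/4+\epsilon_t}\Big)^q4\tau m^{1/r}\le192\,p\tau m^{1/r}.$$

If times $s,t\ge g\ell$ share a basis, then $[L_s,L_t]=[O_s,L_t]+[D_s,O_t]$. For $0\preceq H\preceq3\mu I$, replacing $H$ by $H-\frac{3\mu}2I$ shows that $\|[O,H]\|_r\le3\mu\|O\|_r$. Hence
$$\|[L_s,L_t]\|_r\le1152\,p\mu\tau m^{1/r}.\tag{9}$$

**Step 3 (The commutator grows linearly).** Consider a slot $(u,u+\ell]$ with $u\ge g\ell$. Let $u\le s<t\le u+\ell$ and $k=t-s$. In an active plane, let $v$ be the selected vector and $v'$ the other one. On this plane, for some $c,x,y\ge0$,
$$L_s=cI+x\,vv^\top+y\,v'v'^\top,\qquad L_t=\beta^kL_s+(1-\beta^k)\big(\tfrac\mu2I+a\,vv^\top\big).$$

We use $1-e^{-z}\ge2z/5$ for $0\le z\le2$. The previous activation selected $v'$ and ended at most $g\ell$ steps before $s$. By (7),
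$$y\ge a(1-\beta^\ell)\beta^{g\ell}\ge\frac{\mu g}2\cdot\frac{2\lambda\ell}5\cdot e^{-2}\ge\frac\mu{40}.$$

On the plane, $[L_s,L_t]=(1-\beta^k)\,a\,y\,[v'v'^\top,vv^\top]$. Both singular values of the last commutator equal $1/2$. Counting all active planes, $[L_s,L_t]$ has at least $m/(2g)$ singular values of size at least $\lambda kg\mu^2/400$. Thus
$$\|[L_s,L_t]\|_r\ge\frac{\lambda k\mu^2g^{1-1/r}m^{1/r}}{800}.\tag{10}$$

**Step 4 (Counting).** By (9) and (10), two such times cannot share a basis if
$$k>k_0:=\frac{B\tau}{\lambda\mu g^{1-1/r}}.$$
By (7), $k_0\le1/(2\lambda g)<\ell$, so $k_1=\lfloor k_0\rfloor+1\le\ell$. Every slot after the first cycle therefore contains at least $\lfloor\ell/k_1\rfloor\ge\ell/(2k_1)$ changes of basis. It follows that
$$\rho^\star\ge\frac1{2(k_0+1)}\ge\frac14\min\Big\{1,\ \frac{\lambda\mu g^{1-1/r}}{B\tau}\Big\}.\tag{11}$$

It remains to compare $g$ with $d$.

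- If $\kappa<1$, then $g=1$ and $d\le2$.
- If $\kappa\ge1$ and $g_0=1/\lambda$, then $\lambda g\ge1/2$. By (7), the minimum in (11) equals $1$.
- If $\kappa\ge1$ and $g_0\ne1/\lambda$, then $g\ge d/(2(2B)^r)$ for finite $r$, and $g\ge d/4$ for $r=\infty$.

In each case, (11) gives the claimed lower bound. ∎

## F Proofs for the Certified Refresh

### F.1 Proof of Theorem 6.1

For $q=1$, $N_X$ is the Frobenius norm and both claims are immediate. Assume $0<q<1$.

**Step 1 (Integral representation).** Put $c_q=1/(\Gamma(2q)\Gamma(2-2q))$. The beta integral gives $x^{2q-2}=c_q\int_0^\infty z^{2q-1}(x+z)^{-2}dz$. Averaging over the segment from $x$ to $y$ yields
$$\omega(x,y)=c_q\int_0^\infty\frac{z^{2q-1}\,dz}{(x+z)(y+z)}.$$
Therefore
$$N_X(E)^2=c_q\int_0^\infty z^{2q-1}\operatorname{Tr}\big[E(X+zI)^{-1}E(X+zI)^{-1}\big]dz.\tag{12}$$

For symmetric $E$ and $0\preceq A\preceq A'$, we have
$$\operatorname{Tr}[EAEA]\le\operatorname{Tr}[EAEA']\le\operatorname{Tr}[EA'EA'].$$
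So $N_X(E)$ is nonincreasing in $X$. Exchanging the roles of $E$ and $A$ shows that it is nondecreasing in $E$ on the positive semidefinite cone. From the definition, $N_{aX}(E)^2=a^{2q-2}N_X(E)^2$ for $a>0$, and $N_X(X)=\|X^q\|_F$.

**Step 2 (A scalar inequality).** Let $\psi''(x)=x^{2q-2}$. We claim that for $x,y>0$,
$$(y^q-x^q)^2\le2q\big[\psi(y)-\psi(x)-\psi'(x)(y-x)\big].\tag{13}$$
By homogeneity we may take $x=1$. The right side minus the left is then
$$\chi(y)=2q\int_1^y(y-z)z^{2q-2}dz-(1-y^q)^2.$$
Direct calculation gives $\chi(0+)=\chi(1)=\chi'(1)=0$ and
$$\chi''(y)=2q(1-q)\,y^{q-2}(2y^q-1).$$
Thus $\chi$ is convex, and hence nonnegative, on $[2^{-p},\infty)$. On $(0,2^{-p}]$ it is concave with nonnegative endpoint values. This proves (13).

**Step 3 (Part (a)).** Put $E=Y-X$ and $X_u=X+uE$, so that $X_u\succeq(1-u)X$ for $0\le u\le1$. By (F2) applied to $\psi'$, the second derivative of $u\mapsto\operatorname{Tr}\psi(X_u)$ is $N_{X_u}(E)^2$. Using (F4) with (13), then Taylor's formula, and then Step 1,
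$$\begin{aligned}\|Y^q-X^q\|_F^2&\le2q\operatorname{Tr}\big[\psi(Y)-\psi(X)-\psi'(X)E\big]\\&=2q\int_0^1(1-u)N_{X_u}(E)^2\,du\\&\le2q\,N_X(E)^2\int_0^1(1-u)^{2q-1}du=N_X(E)^2.\end{aligned}$$
As $Y\to0$, both ends tend to $\|X^q\|_F^2$.

**Step 4 (Part (b) for $\gamma=0$).** Now put $E=X-Y\succeq0$. In an eigenbasis of $X$, define
$$V=\sum_{i,j}E_{ij}^2\Big(\frac{x_i+x_j}2\Big)^{2q-2}.$$
We compare both sides of (b) with $V$.

Let $H$ be the derivative of $X^q$ in direction $E$. Operator concavity and monotonicity give $X^q-Y^q\succeq H\succeq0$. Since $x^{q-1}$ is convex, the divided difference of $x^q$ at $x_i,x_j$ is at least $q((x_i+x_j)/2)^{q-1}$. By (F2),
$$\|X^q-Y^q\|_F^2\ge\|H\|_F^2\ge q^2V.\tag{14}$$

Next let $F(y)=\|E^{1/2}e^{-yX}E^{1/2}\|_F$, so that $F(y)^2=\sum_{i,j}E_{ij}^2e^{-y(x_i+x_j)}$. Then
$$I_F:=\int_0^\infty y^{1-2q}F(y)^2dy=\Gamma(2-2q)\,4^{q-1}V.$$

The trace in (12) equals $\|E^{1/2}(X+zI)^{-1}E^{1/2}\|_F^2$. From $(X+zI)^{-1}=\int_0^\infty e^{-u}z^{-1}e^{-uX/z}du$ we get
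$$\|E^{1/2}(X+zI)^{-1}E^{1/2}\|_F\le\int_0^\infty e^{-u}z^{-1}F(u/z)\,du.$$
The substitution $y=u/z$ shows that $z\mapsto z^{-1}F(u/z)$ has norm $u^{q-1}I_F^{1/2}$ in $L^2(z^{2q-1}dz)$. By Minkowski's integral inequality,
$$N_X(E)^2\le c_q\Gamma(q)^2I_F=\frac{4^{q-1}\Gamma(q)^2}{\Gamma(2q)}\,V=V\int_0^1\big(4u(1-u)\big)^{q-1}du\le\frac Vq.$$
The last step uses $4u(1-u)\ge2\min\{u,1-u\}$. With (14), this gives $N_X(E)\le p^{3/2}\|X^q-Y^q\|_F$.

**Step 5 (General $\gamma$).** Let $\tilde Y=Y/(1+\gamma)\preceq X$. By Steps 1 and 4,
$$N_X(Y-X)\le N_X(X-\tilde Y)+\gamma N_X(\tilde Y)\le p^{3/2}\|X^q-\tilde Y^q\|_F+\gamma\|X^q\|_F.$$
Also,
$$\|Y^q-\tilde Y^q\|_F=\big((1+\gamma)^q-1\big)\|\tilde Y^q\|_F\le q\gamma\|X^q\|_F.$$
The triangle inequality completes the proof. ∎

### F.2 Proof of Theorem 6.2

Theorem 6.1(a) gives $e_2(s,t)\le c_t$, which proves accuracy.

Put $\tau'=\tau/(2p^{3/2})$. Consider consecutive refreshes $s<t$, so that $c_t>\tau$, and let $k=t-s$. At most $8\sqrt p\,\lambda T/\tau$ such intervals have $\lambda k>\tau/(8\sqrt p)$. On every other interval, (4) gives $Y\preceq(1+\gamma)X$ with
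$$\gamma=\beta^{-k}-1\le\frac{\tau}{4\sqrt p}.$$
Theorem 6.1(b) then gives $\tau<p^{3/2}e_2(s,t)+\tau/2$, so $e_2(s,t)>\tau'$. Hence
$$K\le1+J_2(\tau')+8\sqrt p\,\lambda T/\tau.\tag{15}$$

If $\kappa\le1$, the last term can be dropped. In that case $X$ and $Y$ have spectrum in $[1/(2\epsilon),1/\epsilon]$. On this range $\omega\le(2\epsilon)^{2-2q}$ and $|x^q-y^q|\ge q\epsilon^{1-q}|x-y|$. By (F4), $c_t\le2p\,e_2(s,t)$, so every interval has $e_2(s,t)>\tau'$.

Replacing $\tau$ by $\tau'$ multiplies $\sqrt d/\tau$ by at most $4p^3$. Since $C_2=12$, inequality (6) gives $J_2(\tau')\le48p^3\mu\sqrt d\,\Lambda/\tau$. The last term of (15) is needed only when $\mu=1$, and it is then at most $8p^3\sqrt d\,\Lambda/\tau$. This proves the first bound.

For the second bound, suppose a comparison sequence with tolerance $\tau'/3$ is constant on $[s,t]$. Then
$$e_2(s,t)\le\frac{2\tau'/3}{1-\tau'/3}\le\tau'.$$
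So the comparison sequence changes within every interval counted by $J_2(\tau')$. Thus $J_2(\tau')\le S$, and (15) gives the claim. ∎

## G Proof of Proposition 7.1

Take $n=m$.

**(a)** Let $m>f$ and $\sigma^2=\epsilon_0\beta^{f-m}$. Let $G_t$ be $\sigma$ times the projector onto coordinate $t\bmod m$.

Suppose the last refresh before the check at time $t$ was at $s=t-f$, so the damping is $\epsilon_0$. At coordinate $i=t\bmod m$,
$$(L_t)_{ii}\ge(1-\beta)\sigma^2,\qquad (L_s)_{ii}\le\sigma^2\beta^{m-f}=\epsilon_0.$$
The ratio of norms in $h_t$ is at least $m^{-1/2}$. Hence
$$h_t\ge\frac{(1-\beta)\beta^{f-m}-1}{2p\sqrt m}.$$
For large $m$ this exceeds $\tau\epsilon_{\max}/\epsilon_0$, so FOAM refreshes at $t$. Induction from the refresh at time $1$ proves the claim.

**(b)** Let $m\ge(p\tau)^{-2}$. Set $G_1=\sigma I$, and $G_t=\sigma\sqrt{1-\beta}\,\operatorname{diag}(1,\dots,1,0)$ for $t\ge2$. With $c=(1-\beta)\sigma^2$,
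$$L_t=c\,\operatorname{diag}(1,\dots,1,\beta^{t-1}).$$
While the stored statistic is $L_1=cI$, we have $h_t\le1/(p\sqrt m)\le\tau$. So the damping remains $\epsilon_0$ and no refresh occurs. However,
$$\lim_{t\to\infty}e_2(1,t)=\frac{(1+c/\epsilon_0)^q-1}{\sqrt m},$$
which exceeds $M$ when $\sigma$ is large enough. ∎
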